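# Tight Inapproximability for Fast Planning with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximability of finding the fewest options that make value iteration converge within a given number of sweeps. For stochastic Markov decision processes (MDPs) with $n$ states, prior work left a gap between a hardness factor of $2^{\log^{1-\eta}n}$ and a linear approximation ratio. We prove that the problem is NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$. Placing an option at every state is therefore essentially the best that an efficient algorithm can guarantee. The result holds with two actions, a single goal, a polylogarithmic effective horizon and a tolerance of at least $n^{-\eta}$. It survives any constant-factor increase in the number of sweeps. Furthermore, when the tolerance may be exponentially small, minimizing the number of sweeps under an option budget is NP-hard to approximate within any polynomial factor. The reduction combines linear expanders with fingerprints and does not use the PCP theorem. It also gives $n^{1-\eta}$ hardness for target set selection and for minimum satisfying assignment of monotone circuits.

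## 1 Introduction

Options are temporally extended actions that let a planner propagate values across many transitions in one update [1, 2]. Their benefit depends on where they are placed, which makes option discovery a central problem of hierarchical reinforcement learning [3]. Jinnai, Abel, Hershkowitz, Littman and Konidaris [4] gave this problem a precise objective: find the smallest set of point options with which value iteration converges in $\ell$ sweeps. They showed that the best efficient approximation ratio in deterministic goal-reaching MDPs is $\Theta(\log n)$. For stochastic MDPs, they gave a linear ratio and a subpolynomial hardness factor (see also [5]). These bounds leave open whether a ratio such as $\sqrt n$, or even $n^{0.01}$, is attainable. Later work treats average planning time over a distribution of tasks [6]. To our knowledge, the original gap has remained open.

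Existing lower bounds for this and related covering problems follow three routes. *Label cover reductions* underlie the hardness of option discovery [4], minimum monotone satisfying assignment [7, 8] and target set selection [9]. The factors obtained in these works are $n^{o(1)}$. *Average-case reductions* reach $n^{1/2-\eta}$ for target set selection, but assume the planted dense subgraph conjecture [10]. *Disperser reductions*, introduced by Umans [11], give polynomial NP-hardness when a monotone function is described by a circuit that may use negations. Bellman updates only maximize and average, so they cannot directly simulate such a circuit. Table 1 summarizes these results.

**Table 1.** Known and new hardness factors. Here $\eta>0$ is arbitrary and QP is deterministic quasi-polynomial time.

| Problem | Hardness factor | Assumption |
|---|---|---|
| Options, deterministic MDPs [4] | $\Omega(\log n)$, tight | P ≠ NP |
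| Options, stochastic MDPs [4] | $2^{\log^{1-\eta}n}$ | NP ⊄ QP |
| Monotone satisfying assignment [8] | $2^{\log^{1-o(1)}n}$ | P ≠ NP |
| Target set selection [9] | $2^{\log^{1-\eta}n}$ | NP ⊄ QP |
| Target set selection [10] | $n^{1/2-\eta}$ | Planted dense subgraph |
| **Options, stochastic MDPs (this work)** | $n^{1-\eta}$, **tight** | **P ≠ NP** |
| **Monotone circuits and target sets (this work)** | $n^{1-\eta}$, **tight** | **P ≠ NP** |

Our main step is to carry out the third route using only choices and coin flips. As in [11], an expander ensures that a small set of states is consistent with only a short list of Boolean assignments. A state of a polynomial-size MDP cannot store an assignment. It can, however, store a random linear fingerprint, which suffices to identify one member of the list. Linearity then lets us split a claim about an assignment into claims about its two halves. After logarithmically many splits, the claim can be checked directly. Related ideas appear in the recursive list recovery of Ngo, Porat and Rudra [12] and in Marx's use of hashing inside monotone circuits [13]. The expander is due to Guruswami, Umans and Vadhan [14], and its linear instantiation was noted by Cheraghchi [15].

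We first express planning error through hitting probabilities (Lemma 2.2). We then show that it is hard to decide whether a controlled process can be confined to a few exits (Theorem 2.3). Connecting many copies of this process yields the main result (Theorem 3.2 and Corollary 3.3). Two simple algorithms show which features of the result are necessary (Propositions 3.5 and 3.6). All proofs are in the Appendix.

## 2 Option Discovery through Hitting Probabilities

### 2.1 Problem statement

A *goal MDP* has $n$ states, finitely many actions, rational transition probabilities $P$, a rational discount $\gamma\in(0,1)$ and an absorbing goal $g$. The reward is one on first entering $g$ and zero otherwise. Its optimal value function satisfies $0\le V^*\le1$ and $V^*(g)=0$.

An *option* consists of one initiation state, a policy and a stopping time $\tau\ge1$. It is a *point option* if it stops on reaching one designated state. Its backup of a function $V$ at the initiation state is
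$$\mathbb E\Big[\sum_{t<\tau}\gamma^t r_t+\gamma^\tau V(x_\tau)\Big],$$
where the last term is zero if $\tau=\infty$. Primitive actions have the same backup with $\tau=1$.

Given a set $\mathcal O$ of options, value iteration starts from $V_0^{\mathcal O}=0$. One *sweep* sets $V_{t+1}^{\mathcal O}(x)$ to the largest backup of $V_t^{\mathcal O}$ among the actions and options available at $x$. The iterates increase to $V^*$. Define
$$\operatorname{err}_t(\mathcal O)=\|V^*-V_t^{\mathcal O}\|_\infty,\qquad L_\varepsilon(\mathcal O)=\min\{t:\operatorname{err}_t(\mathcal O)<\varepsilon\}.$$
The two problems of [4] optimize over sets of point options:

- **MOMI:** given $\varepsilon\in(0,1)$ and $\ell\ge1$, minimize $|\mathcal O|$ subject to $L_\varepsilon(\mathcal O)\le\ell$.
- **MIMO:** given $\varepsilon\in(0,1)$ and $k$, minimize $L_\varepsilon(\mathcal O)$ subject to $|\mathcal O|\le k$.

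We write $\ell$ in unary and $\varepsilon$ in binary. The formulation in [4] also permits other rewards and initial values, so our lower bounds apply to it.

The *shortcut* at $x$ is the point option that follows an optimal policy from $x$ until $g$. Its backup is $V^*(x)$. Let $\mathcal O_U$ be the set of shortcuts at the states of $U$. Shortcuts at all states give convergence in one sweep. Returning them, unless the empty set is already feasible, is an $n$-approximation for MOMI.

### 2.2 The Methodology: Exit Concentration

A shortcut helps a state if the planner can steer from that state to the shortcut quickly. The following model isolates this steering problem.

**Definition 2.1 (Arena).** An *arena* is a finite set of choice states, chance states and exits. Every non-exit has two successors, which may coincide. The planner selects the successor at a choice state, and a fair coin selects it at a chance state. Policies may depend on the history. A *gadget of depth $\Lambda_0$* is an arena with layers $0,\dots,\Lambda_0$ in which every move advances one layer. Layer $0$ is a single source, and layer $\Lambda_0$ is the set of exits.

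For an arena without exits and a set $U$ of its states, define
$$T_U=\inf\{t\ge0:x_t\in U\},\qquad A_t^U(x)=\min_\pi\Pr\nolimits_x^\pi(T_U\ge t).$$
Given a rational $p\in(0,1)$, we turn this arena into a two-action goal MDP with discount $\gamma=1-p$. At each step the process moves to a new goal state with probability $p$. Otherwise it moves as in the arena, with the action selecting the successor at choice states.

**Lemma 2.2 (Planning error and hitting times).** In this MDP, let $U$ be the set of non-goal initiation states of $\mathcal O$. For every arena state $x$ and every $t\ge0$,
$$V^*(x)-V_t^{\mathcal O}(x)\ \ge\ \frac{(1-p)^{2t}}{2-p}\,A_t^U(x).$$
Equality holds if $\mathcal O=\mathcal O_U$.

Option discovery thus contains the problem of finding a small set that can be hit quickly from everywhere. The next result establishes a near-maximal gap for a version with one source, in which only exits may be selected. Any 3-CNF formula can be padded to the required form by adding unused variables and repeating clauses.

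**Theorem 2.3 (Hardness of exit concentration).** Let $m\ge3$ be an integer. Let $\Phi$ be a 3-CNF formula with $d$ variables and $d$ clauses, where $d\ge4m$ is a power of two. Set $N=d^{2(m+1)^2}$. In time $N^{O(1)}$ one can construct a gadget with $N$ exits, at most $N^{20}$ states and depth $O(\log^2N)$, such that:

1. If $\Phi$ is satisfiable, there are a set $Y$ of at most $N^{1/m}$ exits and a policy that ends in $Y$ with probability one.
2. If $\Phi$ is unsatisfiable, then for every set $Y$ of at most $N^{1-2/m}$ exits, every policy ends outside $Y$ with probability at least $N^{-1/m}$.

All implied constants are absolute. In particular, the exponent $20$ does not depend on $m$. This will let us turn a gap measured in exits into a gap measured in states.

### 2.3 The Reduction: A Ring of Halving Games

The reduction has four components. The first three define the gadget of Theorem 2.3.

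(i) **Linear readouts.** Put
$$h=d^{2m},\qquad q=d^{2m+2},\qquad K=h^m=d^{2m^2},$$
so that $N=q^{m+1}$. Fix an irreducible polynomial $E\in\mathbb F_q[X]$ of degree $d$. In characteristic two it can be found in deterministic polynomial time [16]. For $w\in\mathbb F_2^d$, let $f_w=\sum_iw_iX^{i-1}$. For $j\in\mathbb F_q$, define
$$H_j(w)=\Big(\big(f_w^{\,h^i}\bmod E\big)(j)\Big)_{i=0}^{m-1}\in\mathbb F_q^m.$$
Since $h$ is a power of two, $H_j$ is $\mathbb F_2$-linear. The exits are the $N$ elements of $\mathbb F_q\times\mathbb F_q^m$.

For a clause $C$, let $R_C(w)\in\mathbb F_2^3\subseteq\mathbb F_q^m$ list the values of its three variables. This map is also linear. We call the maps $H_j$ and $R_C$ *readouts*.

(ii) **Fingerprints and claims.** For $\alpha\in\mathbb F_{N^4}$, define the linear fingerprint $F_\alpha(w)=\sum_iw_i\alpha^{i-1}$. Arrange the dyadic intervals $v\subseteq[d]$ in a binary tree, with halves $v_0,v_1$ as children and singletons as leaves. A *claim* is a tuple $(v,s,R,\sigma)$, where $R$ is a readout. It asserts that the part of the assignment in $v$ has fingerprint $s$ and readout value $\sigma$.

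(iii) **The halving game.** All random draws below are uniform. Chance draws $\alpha$, and the planner declares $s\in\mathbb F_{N^4}$. Chance then draws a clause $C$, and the planner declares a pattern $\sigma\in\mathbb F_2^3$ that satisfies it. A falsifying declaration is replaced by a fixed satisfying one. The initial claim is $([d],s,R_C,\sigma)$.

While $v$ is not a leaf, the following round is played.

1. Chance draws $j\in\mathbb F_q$, and the planner declares $\sigma'\in\mathbb F_q^m$.
2. With probability $1/2$, the game ends at exit $(j,\sigma')$.
3. Otherwise, with probability $1/2$, the pair $(R,\sigma)$ is replaced by $(H_j,\sigma')$.
4. The planner declares $(s_0,\sigma_0)$, which determines $(s_1,\sigma_1)=(s-s_0,\sigma-\sigma_0)$.
5. Chance draws $b\in\{0,1\}$, and the claim becomes $(v_b,s_b,R,\sigma_b)$.

At a leaf $\{i\}$, the game checks whether $(s,\sigma)=(F_\alpha(u),R(u))$ for some $u\in\{0,e_i\}$, where $e_i$ is the $i$th unit vector. If so, it ends at exit $(0,0)$. Otherwise it ends at a uniformly random exit.

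(iv) **The ring.** Options may start at any state, and convergence is required at every state. We handle both requirements by connecting many copies of the gadget in a cycle.

Identify the exits with $[N]$. An *address* is an element $z\in[N]^m$, also viewed as a string of $B=m\log_2N$ bits. Create a copy $G(i,z)$ of the gadget for each stage $i\in[m]$ and each address $z$. Create also chance states $(t,z)$ for $0\le t<B$. We call these *shuffle states*, and those with $t=0$ *hubs*.

Let $z'$ be $z$ with coordinate $i$ overwritten by $y$. Exit $y$ of $G(i,z)$ is identified with the source of $G(i+1,z')$ if $i<m$, and with the hub $(0,z')$ if $i=m$. A shuffle state $(t,z)$ overwrites bit $t+1$ of the address by a fair coin and increments $t$. Finally, $(B,z)$ is identified with the source of $G(1,z)$.

The resulting arena has no exits. One lap takes $\Lambda=m\Lambda_0+B$ steps, where $\Lambda_0$ is the depth of the gadget.

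## 3 Theoretical Analysis

We first derive the lower bounds and then examine how far they can be strengthened.

### 3.1 Hardness Analysis

When $\Phi$ is satisfiable, each stage lets the planner confine one coordinate of the address to a small set. Otherwise, a small set of states cannot intercept all trajectories, even if it includes states inside the gadgets.

**Lemma 3.1 (Hitting times in the ring).**

1. If $\Phi$ is satisfiable, some set $U$ of at most $N$ hubs has $A^U_{2\Lambda}\equiv0$. From every first-stage source, the planner can ensure that the first hub visited lies in $U$.
2. If $\Phi$ is unsatisfiable, then for every set $U$ of at most $N^{m-3}$ ring states, some first-stage source $x$ has $A^U_{j\Lambda}(x)\ge(4N)^{-j}$ for all integers $j\ge1$.

The ring has between $N^m$ and $N^{m+21}$ states. The size of a single gadget therefore has little effect on the exponent when $m$ is large.

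**Theorem 3.2 (Gap theorem for option discovery).** Let $m\ge25$, and let $\Phi$ be as in Theorem 2.3. In time $d^{O(m^3)}$ one can construct a goal MDP with $n=d^{\Theta(m^3)}$ states and an integer $\ell=O(\log^2n)$. The MDP has two actions, at most three successors per action and discount $1-1/(4\ell)$. Moreover:

1. If $\Phi$ is satisfiable, some set $\mathcal O$ of at most $n^{1/m}$ point options has $\operatorname{err}_\ell(\mathcal O)=0$.
2. If $\Phi$ is unsatisfiable, every set $\mathcal O$ of at most $n^{1-24/m}$ options has
$$\operatorname{err}_{c\ell}(\mathcal O)\ge n^{-3c/m}\qquad\text{for every integer }c\ge1.$$

The second case allows arbitrary option policies and stopping rules. It also bounds the error after any multiple of $\ell$ sweeps, so it applies to both optimization problems.

**Corollary 3.3 (Tight inapproximability).** Fix $\eta\in(0,1)$ and integers $c,\beta\ge1$.

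1. Unless P = NP, MOMI has no polynomial-time $n^{1-\eta}$-approximation. This holds even if $\varepsilon\ge n^{-\eta}$ and the output need only satisfy $L_{2\varepsilon}(\mathcal O)\le c\ell$.
2. Unless P = NP, MIMO has no polynomial-time $n^\beta$-approximation, even if the output may contain $n^{1-\eta}k$ options.
3. Unless NP ⊆ QP, MOMI has no polynomial-time approximation with ratio $n/2^{(\log n)^{2/3+\eta}}$.

The instances in the first statement have $O(n\log n)$ bits in sparse form, so that statement also holds with $n$ read as the input length. The second statement uses an exponentially small tolerance.

The construction also applies to two related covering problems. In *target set selection*, a vertex of an undirected graph becomes active once its number of active neighbors reaches its threshold. The objective is the smallest initially active set that eventually activates every vertex.

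**Corollary 3.4.** For every $\eta>0$, the following are NP-hard to approximate within $n^{1-\eta}$:

1. the minimum weight of a satisfying assignment of a monotone circuit of size $n$ and fan-in two;
2. target set selection on $n$ vertices with thresholds in $\{1,2\}$.

### 3.2 Tightness Analysis

The $n$-approximation of Section 2.1 matches the exponent in Corollary 3.3. The error bound in Theorem 3.2 decays exponentially in $c$, and the next result shows that some exponential decay is unavoidable unless P = NP.

**Proposition 3.5 (Trading sweeps for options).** Suppose we are given a goal MDP, $\ell$ and $k\ge1$ such that some set of at most $k$ options has $\operatorname{err}_\ell=0$. In polynomial time one can find at most $k(1+\ln n)$ point options with $\operatorname{err}_{c\ell}\le(1-1/k)^c$ for every integer $c\ge1$.

The hardness also needs both choice and chance. Deterministic goal MDPs admit a logarithmic ratio [4]. Without choice, the greedy method for submodular cover [17] applies.

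**Proposition 3.6 (One action).** Suppose a MOMI instance has one action and optimum $k\ge1$. In polynomial time one can find at most $\lceil k\ln(n/\varepsilon)\rceil$ point options with $L_{2\varepsilon}\le\ell$.

With the same relaxation of the tolerance, passing from one action to two raises the best ratio from logarithmic to almost linear.

## 4 Open Questions and Scientific Impact

Our lower bound for MOMI holds at tolerance $n^{-\eta}$ for every fixed $\eta>0$. It does not cover a constant tolerance with unit goal reward, because the halving game loses a constant factor in detection probability in each round. The hard instances also have many optimal actions, and it remains open how much a large action gap helps. For option discovery, the result implies that a guarantee polynomially better than the trivial one must restrict the MDP or substantially relax the objective. Few actions, sparse transitions and a short effective horizon are not sufficient restrictions.

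## A Auxiliary Lemmata

**Lemma A.1 (Shortcuts dominate).** In a goal MDP, let $U$ contain the non-goal initiation states of $\mathcal O$. Then $V_t^{\mathcal O}\le V_t^{\mathcal O_U}\le V^*$ for all $t$.

*Proof.* Every backup is monotone in $V$. Every backup of $V^*$ is at most $V^*$, since it is the value of executing an option and then acting optimally. All iterates therefore lie between $0$ and $V^*$, and they vanish at $g$.

The first inequality follows by induction. On $U$, we have $V_{t+1}^{\mathcal O_U}=V^*$. At all other non-goal states, both iterations use only primitive actions. ∎

**Theorem A.2 (Guruswami, Umans and Vadhan [14, Theorem 3.3]).** Let $E$ be irreducible of degree $d$ over $\mathbb F_q$, and let $h,m$ be positive integers. For $f\in\mathbb F_q[X]$ of degree less than $d$ and $j\in\mathbb F_q$, put
$$\Gamma(f,j)=\big(j,\ f(j),\ (f^h\bmod E)(j),\ \dots,\ (f^{h^{m-1}}\bmod E)(j)\big).$$
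Every set $S$ of at most $h^m$ such polynomials satisfies
$$|\Gamma(S\times\mathbb F_q)|\ge\big(q-(d-1)(h-1)m\big)|S|.$$

**Lemma A.3 (Short lists).** With the parameters of Section 2.3, let $Y$ be a set of at most $K$ exits. Then
$$W=\{w\in\mathbb F_2^d:(j,H_j(w))\in Y\text{ for at least }q/2\text{ values of }j\}$$
has fewer than $K$ elements.

*Proof.* Suppose that $W$ contains $K$ distinct vectors, and count the distinct pairs $(j,H_j(w))$ that they generate. Since $d\ge4m$, we have $q-dhm=q(1-m/d)\ge3q/4$. Theorem A.2 gives at least $3qK/4$ pairs.

Each vector generates at most $q/2$ pairs outside $Y$. There are therefore at most $K+qK/2<3qK/4$ pairs, a contradiction. ∎

**Lemma A.4 (Separating fingerprints).** If $Z\subseteq\mathbb F_2^d$ and $|Z|\le4K^2$, then $F_\alpha$ is injective on $Z$ for at least half of all $\alpha\in\mathbb F_{N^4}$.

*Proof.* Two distinct vectors collide only at the roots of a nonzero polynomial of degree less than $d$. Thus at most $d|Z|^2/2\le8dK^4$ values of $\alpha$ cause a collision. This is at most $N^4/2$, since $N/K=d^{4m+2}$. ∎

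## B Main Results

### B.1 Proof of Lemma 2.2

Put $\lambda=(1-p)^2$. At every arena state, every policy has the value $\bar v$ that solves $\bar v=p+\lambda\bar v$. Hence $V^*=\bar v=1/(2-p)$ on the arena.

Let $\Delta_t=\bar v-V_t^{\mathcal O_U}$. Then $\Delta_0=\bar v$, and $\Delta_{t+1}=0$ on $U$. Outside $U$,
$$\Delta_{t+1}(x)=\lambda\min_a\mathbb E[\Delta_t(x')\mid x,a],$$
where $x'$ is the successor in the arena.

By dynamic programming, $A_t^U$ obeys the same recursion with $\lambda$ replaced by one and $A_0^U=1$. Thus $\Delta_t=\bar v\lambda^tA_t^U$. Lemma A.1 gives the inequality for general $\mathcal O$. ∎

### B.2 Proof of Theorem 2.3

Comparing exponents of $d$ gives
$$dq\le N^{1/m},\qquad d^6\le N^{1/m},\qquad N^{1-2/m}\le K\le N/2.\tag{1}$$

**Size.** We implement every draw and declaration one bit at a time, on a fixed schedule. The schedule consists of the opening, $\log_2d$ rounds, and $\log_2N$ coins for a possible random exit. If the game ends early, its exit is stored and the remaining bits are ignored. The depth is therefore fixed, and $\Lambda_0\le20(\log_2N)^2$.

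A state stores the following data:

- the registers $\alpha,s,s_0$, each with $N^4$ values;
- six registers with at most $N$ values each, holding $v$, the name of $R$, $\sigma$, $\sigma_0$, $(j,\sigma')$ and the exit;
- a step counter and a termination flag, together taking at most $N$ values.

There are at most $N^{19}$ non-exit states. The last step moves to the stored exit. Each transition is computed by finite field arithmetic, so the gadget can be constructed in time $N^{O(1)}$.

**Completeness.** Let $w$ satisfy $\Phi$. Write $w_v$ for $w$ with its coordinates outside $v$ set to zero. Define
$$Y=\{(j,H_j(w_v)):j\in\mathbb F_q,\ v\text{ not a leaf}\}\cup\{(0,0)\}.$$
Then $|Y|\le(d-1)q+1\le N^{1/m}$.

The planner opens with $s=F_\alpha(w)$ and $\sigma=R_C(w)$. In each round it declares $\sigma'=H_j(w_v)$ and $(s_0,\sigma_0)=(F_\alpha(w_{v_0}),R(w_{v_0}))$. Since $w_v=w_{v_0}+w_{v_1}$, linearity preserves the identity $(s,\sigma)=(F_\alpha(w_v),R(w_v))$. Every early exit lies in $Y$, and every leaf check succeeds.

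**Soundness.** Suppose that $\Phi$ is unsatisfiable. Fix $Y$ with $|Y|\le N^{1-2/m}\le K$, and let $W$ be the list of Lemma A.3.

For a non-leaf $v$, let $W_v$ consist of the members of $W$ supported in $v$. For a leaf $v=\{i\}$, let $W_v=\{0,e_i\}$. Put
$$W^+=W\cup\{0,e_1,\dots,e_d\},\qquad Z=\{u+u':u,u'\in W^+\}.$$
Then $W\subseteq Z$ and $|Z|\le4K^2$. These sets are fixed before $\alpha$ is drawn. By Lemma A.4, $F_\alpha$ is injective on $Z$ with probability at least $1/2$. Fix such an $\alpha$.

A vector $u$ *matches* a claim $(v,s,R,\sigma)$ if $F_\alpha(u)=s$ and $R(u)=\sigma$. The claim is *false* if no member of $W_v$ matches it. We prove the following by induction on the height $t$ of $v$:

> From a false claim at height $t$, every policy ends outside $Y$ with probability at least $\delta_t=\tfrac12\,16^{-t}$.

At a leaf, a false claim fails the check. The exit is then uniform, and it misses $Y$ with probability at least $1/2$ by (1).

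Let $t\ge1$, and put $Z_v=W_{v_0}+W_{v_1}\subseteq Z$. Suppose that no member of $Z_v$ matches the claim held after step 3. Then, whatever the planner declares in step 4, at least one child claim is false. Otherwise, the sum of two vectors matching the children would belong to $Z_v$ and match the parent. From such a position, the induction hypothesis shows that the game misses $Y$ with probability at least $\delta_{t-1}/2$.

Now consider a false claim at the start of the round.

*Case 1: no member of $Z_v$ matches it.* With probability $1/4$, the game continues in step 2 and keeps the claim in step 3. It therefore misses $Y$ with probability at least $\delta_{t-1}/8\ge\delta_t$.

*Case 2: some $u\in Z_v$ matches it.* The vector $u$ is supported in $v$ and the claim is false, so $u\notin W$. Hence $(j,H_j(u))\notin Y$ for at least half of all $j$. Fix such a $j$ and consider the planner's declaration.

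- If $\sigma'=H_j(u)$, the game exits outside $Y$ in step 2 with probability $1/2$.
- If $\sigma'\ne H_j(u)$, then with probability $1/4$ the game continues and adopts $(H_j,\sigma')$. By injectivity, $u$ is the only member of $Z_v$ with fingerprint $s$. No member of $Z_v$ matches the new claim. The game thus misses $Y$ with probability at least $\delta_{t-1}/8$.

Averaging over $j$ gives at least $\delta_{t-1}/16=\delta_t$, which completes the induction.

It remains to consider the opening. Once $s$ is declared, at most one member of $W_{[d]}=W$ has fingerprint $s$. If there is none, the initial claim is false. If there is one, it violates some clause, and that clause is drawn with probability at least $1/d$. The declared pattern satisfies the clause, so the initial claim is then false.

The root has height $\log_2d$. The probability of ending outside $Y$ is therefore at least
$$\frac12\cdot\frac1d\cdot\frac1{2d^4}\ \ge\ d^{-6}\ \ge\ N^{-1/m}.\qquad∎$$

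### B.3 Proof of Lemma 3.1

**Satisfiable case.** Take $Y$ from Theorem 2.3, and let $U$ be the set of hubs with addresses in $Y^m$. Then $|U|\le N$.

From a first-stage source, the planner forces an exit in $Y$ at each of the $m$ stages. This overwrites every coordinate of the address, so the first hub visited lies in $U$. Every state reaches a first-stage source in fewer than $\Lambda$ steps. The planner can thus ensure $T_U<2\Lambda$ from every state.

**Unsatisfiable case.** Fix $U$ with $|U|\le N^{m-3}$. We mark hubs and gadget copies, working backwards through one lap.

Mark a hub if the random path through the $B$ shuffle layers, starting at that hub, meets $U$ with probability greater than $1/2$. From a uniformly random hub, the address is uniform in every shuffle layer. By a union bound, the meeting probabilities summed over all hubs are at most $|U|$. The number $\mu_{m+1}$ of marked hubs therefore satisfies $\mu_{m+1}\le2|U|$.

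For $i=m,\dots,1$, mark $G(i,z)$ if either of the following holds:

- one of its non-exit states lies in $U$;
- more than $N^{1-2/m}$ of its exits lead to marked copies or marked hubs.

Let $\mu_i$ be the number of marked copies in stage $i$. Let $k_i$ be the number of states of $U$ among the non-exit states of that stage. Each address is reached from exactly $N$ copies in stage $i$, through one exit of each. Double counting gives
$$\mu_i\le k_i+\frac{N\mu_{i+1}}{N^{1-2/m}}=k_i+N^{2/m}\mu_{i+1}.$$
It follows that
$$\mu_1\le N^2(|U|+\mu_{m+1})\le3N^{m-1}\le N^m/4.$$

Start at the source of an unmarked first-stage copy and fix any policy. An unmarked copy has no non-exit state in $U$. By Theorem 2.3, conditionally on any history, the process leaves it for an unmarked copy or hub with probability at least $N^{-1/m}$. It thus arrives at an unmarked hub, having avoided $U$ so far, with probability at least $1/N$.

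From that hub, the shuffle meets $U$ with probability at most $1/2$. Its final address is uniform, so it ends at a marked copy with probability at most $1/4$.

With probability at least $1/(4N)$, the process therefore avoids $U$ at times $0,\dots,\Lambda-1$ and is at an unmarked first-stage source at time $\Lambda$. Repeating this for $j$ laps proves the bound. ∎

### B.4 Proof of Theorem 3.2

Apply the conversion of Section 2.2 to the ring, with $\ell=2\Lambda$ and $p=1/(4\ell)$. The number of states satisfies
$$N^m\le n\le1+N^m(mN^{20}+B)\le N^{m+21}.$$
Hence $n=d^{\Theta(m^3)}$ and $\ell=O(m\log^2N)=O(\log^2n)$. The construction takes time polynomial in $n$.

If $\Phi$ is satisfiable, Lemmas 3.1 and 2.2 give at most $N\le n^{1/m}$ shortcuts with $\operatorname{err}_\ell=0$.

Suppose that $\Phi$ is unsatisfiable and $|\mathcal O|\le n^{1-24/m}$. Since $(m+21)(1-24/m)\le m-3$, the options have at most $N^{m-3}$ initiation states. Bernoulli's inequality gives $(1-p)^{2\ell}\ge1/2$. Applying Lemma 2.2 and Lemma 3.1 with $j=2c$, we obtain
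$$\operatorname{err}_{c\ell}(\mathcal O)\ge\tfrac12\cdot2^{-c}(4N)^{-2c}\ge(64N^2)^{-c}\ge N^{-3c}\ge n^{-3c/m}.\qquad∎$$

### B.5 Proof of Corollary 3.3

**Part 1.** Fix an integer $m\ge25c/\eta$. Let $\varepsilon$ be the largest power of two with $2\varepsilon\le n^{-3c/m}$. Since $n^{1/m}\ge N\ge4$, we have $\varepsilon\ge n^{-4c/m}\ge n^{-\eta}$.

On a satisfiable instance, the assumed algorithm returns at most $n^{1-\eta+1/m}\le n^{1-24/m}$ options. On an unsatisfiable instance, every set with $L_{2\varepsilon}\le c\ell$ has more than $n^{1-24/m}$ options. The size of the output decides 3-SAT.

**Part 2.** Fix an integer $m\ge25/\eta$. Put $k=\lfloor n^{1/m}\rfloor$, $c'=n^\beta$ and $\varepsilon=n^{-c'}$. This tolerance has polynomially many bits. Let $U$ be the set of non-goal initiation states of the output, so that $|U|\le n^{1-24/m}$.

If $\Phi$ is satisfiable, the optimum is at most $\ell$. The approximation guarantee and Lemma A.1 then give $\operatorname{err}_{c'\ell}(\mathcal O_U)<\varepsilon$. If $\Phi$ is unsatisfiable, Theorem 3.2 gives $\operatorname{err}_{c'\ell}(\mathcal O_U)\ge\varepsilon$. Running $c'\ell$ sweeps in exact rational arithmetic distinguishes the two cases in polynomial time.

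**Part 3.** Choose an integer $b\ge1$ with $(2b+1)/(3b+1)<2/3+\eta$, and take $m=(\log_2d)^b$. For large $d$ we have $25\le m\le d/4$. Since $\log n=\Theta((\log d)^{3b+1})$, the reduction takes quasi-polynomial time. Moreover, for large $d$,
$$n^{25/m}=2^{O((\log d)^{2b+1})}\le2^{(\log n)^{2/3+\eta}}.$$
The assumed ratio is thus at most $n^{1-25/m}$, and the test of Part 1 applies with $c=1$. ∎

### B.6 Proof of Corollary 3.4

**Circuits.** Cut the ring at the hubs, make the hubs inputs, and discard the other shuffle states. Replace choice states by OR gates and chance states by AND gates, each reading its two successors. Join the first-stage sources by a binary AND tree. The circuit has size at most $2N^{m+21}$.

A set $U$ of hubs is accepted exactly when, from every first-stage source, the planner can force the first hub visited to lie in $U$. By Lemma 3.1, the minimum weight is at most $N$ if $\Phi$ is satisfiable and greater than $N^{m-3}$ otherwise. Taking $m$ to be a large constant proves the claim.

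**Target sets.** Give choice states threshold one and chance states threshold two. We connect them by a standard one-way gadget (cf. [9]). For each ring state $x$ and each of its two successors $x'$, counted with multiplicity, add vertices $y_1,\dots,y_4$ and the edges
$$x'y_1,\quad y_1y_2,\quad y_1y_3,\quad y_2y_4,\quad y_3y_4,\quad y_4x.$$
The vertex $y_4$ has threshold two, and the other three have threshold one. The graph has at most $9N^{m+21}$ vertices.

An active $x'$ activates all four new vertices. Any initially active vertex among them can therefore be replaced by $x'$, and we may assume that the initial set $U$ consists of ring states.

In that case, none of the four vertices becomes active before $x'$. A choice state outside $U$ then becomes active exactly when one of its successors does, and a chance state exactly when both do. By the recursion for $A_t^U$, a ring state $x$ is eventually active if and only if $A_t^U(x)=0$ for some $t$. Lemma 3.1 again gives the gap between $N$ and $N^{m-3}$. ∎

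### B.7 Proof of Proposition 3.5

Compute $V^*$ by linear programming and delete all suboptimal actions. Let $J_t^U$ denote the iterates in this restricted MDP with shortcuts at $U$. They are monotone in $U$ and satisfy $J_t^U\le V_t^{\mathcal O_U}$.

If $V_t^{\mathcal O_U}(x)=V^*(x)$, then $J_t^U(x)=V^*(x)$. This follows by induction on $t$: outside $U$, a backup can equal $V^*(x)$ only if its action is optimal and all its successors already have exact values. By Lemma A.1, some nonempty $U^*$ with $|U^*|\le k$ therefore has $J_\ell^{U^*}=V^*$.

A second induction gives
$$J_t^{U^*}\le\sum_{u\in U^*}J_t^{\{u\}}.$$
At $x\in U^*$, the term $u=x$ suffices. Elsewhere, the inequality holds because rewards are nonnegative and a maximum of sums is at most the sum of the maxima.

The sets $\{x:J_\ell^{\{u\}}(x)\ge V^*(x)/k\}$ with $u\in U^*$ thus cover all states. Greedy set cover finds $U$ with $|U|\le k(1+\ln n)$ and $J_\ell^U\ge V^*/k$.

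All remaining actions are optimal, so $V^*-J_t^U=\mathcal E^tV^*$, where
$$(\mathcal Ef)(x)=\mathbf 1\{x\notin U\}\,\gamma\min_a\sum_{x'}P(x'\mid x,a)f(x').$$
The operator $\mathcal E$ is monotone and positively homogeneous, and $\mathcal E^\ell V^*\le(1-1/k)V^*$. Hence $\mathcal E^{c\ell}V^*\le(1-1/k)^cV^*\le(1-1/k)^c$. ∎

### B.8 Proof of Proposition 3.6

With one action, unrolling the recursion above gives
$$\Delta^U(x):=V^*(x)-V_\ell^{\mathcal O_U}(x)=\mathbb E_x\big[\gamma^\ell V^*(x_\ell)\mathbf 1\{T_U\ge\ell\}\big].$$
As a function of $U$, this is a constant minus a weighted coverage function. Truncating a monotone submodular function from above preserves submodularity. Therefore
$$\Psi(U)=\sum_x\max\{\Delta^U(x)-\varepsilon,0\}$$
is nonincreasing and supermodular. It is computable in polynomial time, and $\Psi(\emptyset)\le n$. By Lemma A.1, it vanishes on some set of at most $k$ states.

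By supermodularity, adding one of those states to any current set reduces $\Psi$ by at least a $1/k$ fraction. The greedy algorithm thus reaches $\Psi(U)<\varepsilon$ within $\lceil k\ln(n/\varepsilon)\rceil$ steps. At that point $\Delta^U(x)<2\varepsilon$ for every $x$. ∎
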